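# Optimal-Regret Performative Prediction with Zero Constraint Violation

Claude

*Autonomous unpublished manuscript*

## Abstract

In performative prediction, a deployed decision changes the distribution of the data on which it is evaluated. For location families under convex inequality constraints, Yan and Cao (2023) gave $O(\sqrt T)$ bounds on regret and constraint violation over $T$ rounds. They assume a smooth, strongly convex loss and use $\sqrt T+2T$ samples, more than half of which come from deployments that are not counted in either metric. We improve this result in two directions.

First, with the same accounting, a primal-dual algorithm attains $O(\log T)$ regret from $2T$ samples. Its violation is zero if a strictly feasible point is known.

Second, we remove smoothness, strong convexity, strict feasibility and all uncounted deployments at once. An algorithm that takes one feasible decision and one sample per round attains $O(d\sqrt T)$ regret in dimension $d$, with no logarithmic factor. It needs only a finite noise covariance and solves only convex programs. Its main tool is an exploration design of small Gaussian width that can be found by linear optimization.

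Lower bounds show that both rates are optimal.

## 1 Introduction

Stochastic optimization usually treats the data distribution as fixed. Many decisions, however, move the population they serve. New road capacity attracts traffic, a lending rule changes how applicants behave, and a large trade shifts returns. Perdomo et al. [18] named this setting *performative prediction*. Retraining on fresh data leads at best to a *performatively stable* point, whose risk can be far above that of the *performative optimum* [16].

Such decisions are often subject to budget, safety or fairness requirements. Yan and Cao [23] therefore studied performative optimality under inequality constraints. For location families, their main theorem bounds the regret and the violation of an adaptive primal-dual algorithm by $O(\sqrt T)$.

That algorithm learns the performative effect from a second, randomly perturbed deployment in every round, which we call a *probe*. Probes enter neither metric. They may be infeasible, and since their variance is fixed, counting them would in general make the regret linear. The analysis also needs strong convexity to absorb the bias of the estimated gradients.

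This leaves three questions. *What is the best regret when probes are free? What is the best regret when every deployment is counted and must be feasible? Can the latter be reached by convex optimization alone, without strong convexity?* Our contributions answer them.

- **Free probes.** We reduce the regret from $O(\sqrt T)$ to $O(\log T)$. Given a strictly feasible point, we also reduce the violation from $O(\sqrt T)$ to zero. As in [23], the constraints are accessed only through values and subgradients (Theorem 1).
- **No probes.** For every convex Lipschitz loss, we obtain $O(d\sqrt T)$ regret and zero violation from exactly $T$ samples. For smooth losses, the coefficient of $\sqrt T$ can be made independent of the data dimension, even for isotropic noise (Theorem 2). This is our main result.
- **Optimality.** Neither rate can be improved (Theorem 3).

### 1.1 Related Work

Stable points are studied in [7, 18], and constrained feedback optimization with decision-dependent data in [14]. Optima are found under parametric models of the distribution map in [12, 15, 16]. Narang et al. [17] learn a location family online and prove an $O(1/t)$ mean squared distance for a projected method. When a constraint is active, such a distance bound alone gives only $O(\sqrt T)$ regret.

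The closest result that counts every deployment is due to Jagadeesan et al. [13]. For location families with $k$-dimensional sub-Gaussian data, their optimistic algorithm has regret $\widetilde O(\max\{d,\sqrt{dk}\}\sqrt T)$. It does not assume convexity, but its optimistic step is a nonconvex problem even when the loss is convex.

In control, Plevrakis and Hazan [19] and Cassel et al. [5] treat convex costs of an unknown linear map. They obtain $\widetilde O(\mathrm{poly}(d,k)\sqrt T)$ regret efficiently for Gaussian or bounded noise. They use barycentric spanners [3] and a coordinatewise relaxation of optimism, respectively. In linear bandits, the bounds obtained with these devices lose a factor $\sqrt d$ [6]. For linear losses, efficient algorithms reach $d\sqrt T$ up to logarithms [9], and without logarithms on ellipsoids [26]. We know of no earlier method that reaches $O(d\sqrt T)$ by convex optimization for general convex losses and feasible sets.

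Without performativity, strongly convex losses under long-term constraints admit logarithmic regret [25] and logarithmic violation [24]. Hutchinson and Alizadeh [11] obtain feasibility in every round with $O(\sqrt T)$ regret. Theorem 1 adapts ideas from this literature to biased performative gradients. We credit individual ingredients where they are used.

## 2 Problem Setup

Let $\Theta\subset\mathbb R^d$ be the set of decisions and $\ell(\theta;Z)$ a known loss, with $Z\in\mathbb R^k$. The data follow a location family:
$$Z\sim\mathcal D(\theta)\iff Z\overset{d}{=}Z_0+A\theta,\qquad Z_0\sim\mathcal D_0 .$$
Both $A$ and $\mathcal D_0$ are unknown, and each deployment uses an independent copy of $Z_0$. Given known constraint functions $g_1,\dots,g_m$, the problem is
$$\min_{\theta\in\Theta}\ {\rm PR}(\theta):=\mathbb E_{Z\sim\mathcal D(\theta)}\ell(\theta;Z)\qquad\text{s.t.}\quad G(\theta):=\max_i g_i(\theta)\le0 .$$
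Write $\mathcal K$ for the feasible set, $\theta_{\rm PO}$ for a solution, and $\Delta(\theta)={\rm PR}(\theta)-{\rm PR}(\theta_{\rm PO})$ for the gap.

In round $t$, the learner deploys $\theta_t$ and observes $Z_t\sim\mathcal D(\theta_t)$. We measure
$${\rm Reg}(T)=\sum_{t=1}^T\mathbb E\,\Delta(\theta_t),\qquad {\rm Vio}(T)=\sum_{t=1}^T[G(\theta_t)]^+ .$$
This violation allows no cancellation between rounds, so it dominates each sum $\sum_t g_i(\theta_t)$ considered in [23].

We distinguish two protocols.

- **With probes**, as in [23], the learner may also take $n$ preliminary samples and one extra sample per round at no cost.
- **Without probes**, it sees only $Z_1,\dots,Z_T$.

A guarantee without probes also holds in the first protocol.

**Example 1 (Capacity Planning).** An operator installs capacity $\theta_i$ on route $i$ at unit cost $c_i$ and pays $p_i\ge0$ per unit of unmet demand. Capacity induces demand, so $Z=Z_0+A\theta$. The loss is
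$$\ell(\theta;Z)=c^\top\theta+\sum_i p_i[Z_i-\theta_i]^+,$$
and the constraints express budget and emission limits. This loss is convex and Lipschitz, but neither smooth nor strongly convex. Every trial capacity is a real deployment that must respect the limits. The example falls outside [23] and is covered by Theorem 2.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm. The letter $C$ denotes a universal constant that may change between occurrences. Subgradients and minimizers are selected by fixed measurable rules.

## 3 Zero-Violation Algorithms

### 3.1 Primal-Dual Framework with Feasible Decisions

Suppose that ${\rm PR}$ is $\gamma$-strongly convex on $\Theta$ and that $G$ is $L_g$-Lipschitz. Let $\theta^\circ$ be a known feasible point with slack $s=-G(\theta^\circ)\ge0$.

We make three changes to the framework of [23]. The stepsize decays as $1/t$ [8]. The multiplier maximizes the regularized Lagrangian exactly [25]. The deployed decision is obtained by pulling an internal iterate $\bar\theta_t$ toward $\theta^\circ$ [2].

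The probes cycle through the $2d$ points $o\pm\rho e_j$, where the center $o$ and the radius $\rho>0$ are arbitrary. They are themselves feasible if this ball lies in $\mathcal K$. Column $j$ of $\widehat A_t$ is the difference of the samples at $o+\rho e_j$ and $o-\rho e_j$, divided by $2\rho$ and averaged over the cycles completed before round $t$. Until the first cycle is complete, $\widehat A_t=0$.

> **Algorithm 1 (with probes).** Input: tolerances $\tau_t\ge0$. Set $\bar\theta_1=\theta^\circ$ and $\eta_t=2/(\gamma t)$. For $t=1,2,\dots$:
>
> 1. Set $\alpha_t=0$ if $G(\bar\theta_t)\le\tau_t$, and $\alpha_t=\dfrac{G(\bar\theta_t)-\tau_t}{G(\bar\theta_t)+s}$ otherwise.
> 2. Deploy $\theta_t=(1-\alpha_t)\bar\theta_t+\alpha_t\theta^\circ$ and observe $Z_t$.
> 3. Using a joint subgradient of $\ell$, set $h_t=\nabla_\theta\ell(\theta_t;Z_t)+\widehat A_t^\top\nabla_Z\ell(\theta_t;Z_t)$.
> 4. Set $\lambda_t=[G(\bar\theta_t)]^+/(2L_g^2\eta_t)$ and $\bar\theta_{t+1}=\Pi_\Theta\big(\bar\theta_t-\eta_t(h_t+\lambda_t\nabla G(\bar\theta_t))\big)$.
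> 5. Take the next probe.

### 3.2 Algorithm Design without Probes

Without probes, the learner must estimate $A$ from decisions that are feasible and nearly optimal. We work in epochs, each of which starts from a convex model $\widehat{\rm PR}_r$ of the risk. By passing to the affine hull of $\mathcal K$, which can only lower $d$, we assume that $\mathcal K$ has an interior point. If $\mathcal K$ is a single point, there is nothing to learn.

**Gap Weighting.** Let $c_r$ minimize $\widehat{\rm PR}_r$ over $\mathcal K$. For an accuracy $\epsilon_r>0$, define
$$\omega_r(\theta)=\epsilon_r+\widehat{\rm PR}_r(\theta)-\widehat{\rm PR}_r(c_r),\qquad \mathcal X_r=\Big\{\frac{\theta-c_r}{\sqrt{\omega_r(\theta)}}:\theta\in\mathcal K\Big\}.\tag{1}$$
Estimating $A$ uniformly on $\mathcal X_r$ gives the most accuracy where the gap appears smallest. This reweighting comes from contextual bandits [27].

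Linear functions can be approximately maximized over $\mathcal X_r$ by convex programming. Given $w$, maximize $\pm w^\top(\theta-c_r)$ over each convex set $\{\theta\in\mathcal K:\omega_r(\theta)\le2^l\epsilon_r\}$, for $l=1,2,\dots$. Map the solutions into $\mathcal X_r$ and return the one with the largest $|w^\top x|$.

If the model is $\widehat L$-Lipschitz and $\mathcal K$ has diameter at most $D$, then $\lceil\log_2(2+\widehat LD/\epsilon_r)\rceil$ levels suffice. The true maximizer has $2^{l-1}\epsilon_r\le\omega_r\le2^l\epsilon_r$ for one of these levels, so at most a factor $\sqrt2$ is lost. In particular, the returned point $x(w)$ satisfies
$$|w^\top x(w)|\ge\tfrac12H(w),\qquad H(w):=\sup_{x\in\mathcal X_r}|w^\top x|.\tag{2}$$

**Gaussian Spanner.** We seek points $x_1,\dots,x_{2d}\in\mathcal X_r$ and write $V=\sum_jx_jx_j^\top$. A volumetric spanner would make $x^\top V^{-1}x=O(1)$ on all of $\mathcal X_r$ [4, 9]. Checking that condition requires maximizing a convex quadratic. We run the exchange method of [4], but test only the points returned by (2) in a few directions.

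> **Spanner procedure.** For $i=1,\dots,d$, choose a unit vector $w_i$ orthogonal to $x_1,\dots,x_{i-1}$, and set $x_i=x_{d+i}=x(w_i)$. Then repeat the following sweep.
>
> 1. Compute $x(w)$ for the $2d$ directions $w=V^{-1}x_j$ and for $\lceil96\ln(2d)\rceil$ independent directions $w\sim\mathcal N(0,V^{-1})$.
> 2. If every answer satisfies $x^\top V^{-1}x\le3$, stop.
> 3. Otherwise, add an answer that violates this inequality and update $V$. Then delete a point with the smallest $x_j^\top V^{-1}x_j$ and update $V$ again.

The output need not be a volumetric spanner. It does control the Gaussian width of $\mathcal X_r$, and we show that this suffices to estimate the whole matrix $A$. Gaussian width was used as a design criterion for scalar linear bandits in [22].

**Parameter Estimation.** One *measurement* of $A(y-c)$ deploys $y$ and $c$ five times each and forms five independent differences of samples. It returns the difference whose distance to its second-nearest neighbor among the other four is smallest, with ties broken by index. This is the robust selection rule of Nemirovski and Yudin; see [10]. Because the noise in a difference is symmetric, the rule provides a fourth moment without introducing bias.

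> **Algorithm 2 (without probes).** Input: a scale $\nu>0$ and an integer $q_0\ge d$. Set $\widehat{\rm PR}_0\equiv0$. For $r=0,1,\dots$, until $T$ deployments have been made:
>
> 1. Set $n_r=dq_02^r$, $\epsilon_r=d\nu/\sqrt{n_r}$ and $N_r=\nu\sqrt{n_r}$. Form $c_r$, $\omega_r$ and $\mathcal X_r$ as in (1).
> 2. Run the spanner procedure. Write its output as $x_j=(y_j-c_r)/\sqrt{\omega_r(y_j)}$ with $y_j\in\mathcal K$.
> 3. For each $j$, average $q_j=\max\{q_0,\lceil N_r/\omega_r(y_j)\rceil\}$ measurements of $A(y_j-c_r)$. Divide the average by $\sqrt{\omega_r(y_j)}$ to get $b_j$. Set $\widehat A=\sum_jb_jx_j^\top V^{-1}$.
> 4. Deploy $c_r$ another $n_r$ times, observe $Y_1,\dots,Y_{n_r}$, and set
> $$\widehat{\rm PR}_{r+1}(\theta)=\frac1{n_r}\sum_{i=1}^{n_r}\ell\big(\theta;Y_i+\widehat A(\theta-c_r)\big).$$

Every deployment of Algorithm 2 lies in $\mathcal K$ and counts as a round. Neither algorithm needs to know $T$.

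## 4 Convergence Analysis

We first state the assumptions and analyze Algorithm 1. We then bound the width of the spanner, the estimation error and the cost of an epoch, which together give the guarantee for Algorithm 2.

**Assumption 1 (Loss).** The loss is jointly convex on $\mathbb R^d\times\mathbb R^k$, $L_\theta$-Lipschitz in $\theta$ and $L_Z$-Lipschitz in $Z$.

**Assumption 2 (Decision Set).** The set $\Theta$ is compact and convex, with diameter at most $D$.

**Assumption 3 (Constraints).** Each $g_i$ is convex and $L_g$-Lipschitz on $\mathbb R^d$, and a feasible point $\theta^\circ$ is known.

**Assumption 4 (Noise).** The distribution $\mathcal D_0$ has a finite covariance matrix $\Sigma$.

Under these assumptions, ${\rm PR}$ is convex and $L$-Lipschitz with $L=L_\theta+L_Z\|A\|$.

**Remark 1.** In [23], the loss is also $\beta$-smooth and strongly convex in each argument, with moduli satisfying $\gamma:=\gamma_\theta-\beta^2/\gamma_Z>0$. Its first-order remainder along an increment $(u,w)$ is then at least
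$$\tfrac{\gamma_\theta}2\|u\|^2-\beta\|u\|\|w\|+\tfrac{\gamma_Z}2\|w\|^2\ge\tfrac\gamma2\|u\|^2 .$$
Hence that loss is jointly convex and its risk is $\gamma$-strongly convex. A convex Lipschitz loss given only on a convex product domain containing the data extends to the whole space by infimal convolution with $L_\theta\|u\|+L_Z\|w\|$. The constraints extend in the same way. Thus Theorems 1 and 2(a) cover the setting of [23].

For Algorithm 1, fix $\Gamma\ge LD+\gamma D^2$ and consider three configurations. Only the second requires the learner to know $\Gamma$.

| | Requirement | $\tau_t$ | $\kappa$ |
|---|---|---|---|
| (i) | $s>0$ | $0$ | $2\Gamma^2L_g^2/s^2$ |
| (ii) | none | $L_g\sqrt{8\Gamma/(\gamma t)}$ | $0$ |
| (iii) | $\Pi_\Theta$ replaced by $\Pi_{\mathcal K}$ | $0$ | $0$ |

**Lemma 1 (Primal-Dual Framework).** *Let Assumptions 1–4 hold and let ${\rm PR}$ be $\gamma$-strongly convex on $\Theta$. Suppose that the conditional mean of $h_t$, given the rounds before $t$, is $p_t+\xi_t$ with $p_t\in\partial{\rm PR}(\theta_t)$. In each configuration, $G(\theta_t)\le\tau_t$ for all $t$, and*
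$${\rm Reg}(T)\le\frac\kappa\gamma\ln(eT)+\frac1\gamma\sum_{t=1}^T\mathbb E\Big[\frac2t\|h_t\|^2+\|\xi_t\|^2\Big].$$

The proof is in Appendix A. Inserting the error of $\widehat A_t$ gives our first result.

> **Theorem 1 (With Probes).** *Let Assumptions 1–4 hold and let ${\rm PR}$ be $\gamma$-strongly convex on $\Theta$. For every $T\ge1$, Algorithm 1 uses $2T$ samples and satisfies*
> $${\rm Reg}(T)\le\frac1\gamma\Big(4L^2+\kappa+\frac{5d^2L_Z^2\operatorname{tr}\Sigma}{\rho^2}\Big)\ln(eT)+\frac{10dL_Z^2\|A\|^2}\gamma .$$
> *In configurations (i) and (iii), ${\rm Vio}(T)=0$ on every sample path. In configuration (ii), ${\rm Vio}(T)\le L_g\sqrt{32\Gamma T/\gamma}$ on every sample path.*

*Proof.* Put $E_t=\widehat A_t-A$, which is determined before round $t$. The conditional mean of $\nabla_\theta\ell+A^\top\nabla_Z\ell$ is a subgradient of ${\rm PR}$ at $\theta_t$. Therefore
$$\|\xi_t\|\le L_Z\|E_t\|,\qquad \|h_t\|^2\le2L^2+2L_Z^2\|E_t\|^2.$$
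After $q\ge1$ cycles, $\mathbb E\|E_t\|_{\rm F}^2=d\operatorname{tr}\Sigma/(2\rho^2q)$. Each cycle lasts $2d$ rounds, so
$$\sum_{t\le T}\mathbb E\|E_t\|^2\le2d\|A\|^2+\frac{d^2\operatorname{tr}\Sigma}{\rho^2}\ln(eT).$$
Now apply Lemma 1, and use $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ for the violation. ∎

**Remark 2.** The violation bound of [23] is stated without strict feasibility. Configuration (ii) keeps that order of violation, in a stronger metric, while making the regret logarithmic. We use no result of [23] in our proofs.

We turn to Algorithm 2. In the next two lemmas, we fix an epoch and condition on all earlier epochs.

**Lemma 2 (Gaussian Spanner).** *The spanner procedure stops after at most $d\log_2(4d)$ exchanges. Its output satisfies*
$$|x_j^\top V^{-1}x|\le\sqrt{12}\qquad\text{for all }j\text{ and all }x\in\mathcal X_r .$$
*Moreover, the width $\mathsf w:=\mathbb E_{w\sim\mathcal N(0,V^{-1})}H(w)$ satisfies $\mathbb E\,\mathsf w^4\le Cd^2$, where the outer expectation is over the procedure.*

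The proof is in Appendix B. The first property alone gives only $\mathsf w=O(d)$. The Gaussian tests save the factor $\sqrt d$.

**Lemma 3 (Parameter Estimation Error).** *Let $W=\sup_{x\in\mathcal X_r}\|(\widehat A-A)x\|$. For a fixed $v\in\mathbb R^k$, let $W_v=\sup_{x\in\mathcal X_r}|v^\top(\widehat A-A)x|$. Then*
$$\mathbb EW^4\le C\Big(\frac{d\operatorname{tr}\Sigma}{N_r}\Big)^2,\qquad \mathbb EW_v^2\le\frac{Cd\|v\|^2}{N_r}\Big(\|\Sigma\|+\sqrt{\frac d{q_0}}\operatorname{tr}\Sigma\Big).$$

The proof is in Appendix C. To state the remaining results, define
$$\nu_{\rm tr}=L_Z\sqrt{\operatorname{tr}\Sigma},\qquad\nu_{\rm op}=L_Z\sqrt{\|\Sigma\|},\qquad\varsigma=\min\{LD,\nu_{\rm tr}\},\qquad\Lambda=\varsigma\sqrt{\ln(eLD/\varsigma)},$$
with $\Lambda=0$ if $\varsigma=0$. We always have $\Lambda\le LD$.

By *the smooth case* we mean that $\ell$ is differentiable, that each $\nabla_Z\ell(\theta;\cdot)$ is $\beta$-Lipschitz on $\mathbb R^k$, and that Algorithm 2 runs with $q_0=dk^2$ and $\nu\ge\nu_{\rm op}$.

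We compare true and estimated gaps in both directions, as in [1]. Let $\widehat\Delta_r=\widehat{\rm PR}_r-\widehat{\rm PR}_r(c_r)$, and let $\delta_r\ge0$ be the smallest number such that
$$\Delta\le2\widehat\Delta_r+\delta_r\quad\text{and}\quad\widehat\Delta_r\le2\Delta+\delta_r\quad\text{on }\mathcal K.\tag{3}$$

**Lemma 4 (One-Epoch Improvement).** *Under Assumptions 1–4, the gaps of all deployments in epoch $r$ sum to at most*
$$10dq_0LD+20n_r\epsilon_r+21n_r\delta_r .$$
*Furthermore,*
$$\mathbb E\delta_{r+1}\le\frac{\epsilon_r+\mathbb E\delta_r}8+CB_r,\qquad B_r=\frac{\sqrt d\,\Lambda+d\nu_{\rm tr}^2/\nu}{\sqrt{n_r}} .$$
*In the smooth case, the recursion also holds with*
$$B_r=\frac{\sqrt d\,\Lambda+d\nu}{\sqrt{n_r}}+\frac{\beta d^2k^2\|\Sigma\|}{n_r}.$$

The proof is in Appendix D. Summing over epochs gives the main theorem.

> **Theorem 2 (Without Probes).** *Let Assumptions 1–4 hold. For every $T\ge1$, Algorithm 2 uses $T$ samples and has ${\rm Vio}(T)=0$ on every sample path.*
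>
> *(a) With $q_0=d$ and any $\nu>0$,*
> $${\rm Reg}(T)\le C\Big[d\Big(\nu+\frac{\nu_{\rm tr}^2}\nu\Big)+\sqrt d\,\Lambda\Big]\sqrt T+Cd^2LD\ln\Big(2+\frac T{d^2}\Big).$$
> *In particular, if $\nu\ge\nu_{\rm tr}$, then*
> $${\rm Reg}(T)\le C(\nu+LD)\,d\sqrt T .$$
>
> *(b) In the smooth case,*
> $${\rm Reg}(T)\le C\big(d\nu+\sqrt d\,\Lambda\big)\sqrt T+Cd^2k^2\big(LD+\beta\|\Sigma\|\big)\ln(2T).$$

*Proof.* Feasibility holds by construction, so every gap lies in $[0,LD]$. If $T<dq_0$, all claims follow from ${\rm Reg}(T)\le LDT$.

Otherwise, let $\bar r$ be the first index with $n_{\bar r}\ge T$, so that $n_{\bar r}\le2T$. Epoch $r$ lasts at least $n_r$ rounds. The regret is therefore at most the expected cost of the complete epochs $0,\dots,\bar r$.

Since $n_{r+1}=2n_r$, Lemma 4 gives
$$n_{r+1}\mathbb E\delta_{r+1}\le\tfrac14n_r\mathbb E\delta_r+Cn_r(\epsilon_r+B_r).$$
Also $n_0\delta_0\le dq_0LD$. Summing and rearranging yields
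$$\sum_{r\le\bar r}n_r\mathbb E\delta_r\le Cdq_0LD+C\sum_{r\le\bar r}n_r(\epsilon_r+B_r).$$
The cost bound of Lemma 4 then shows that
$${\rm Reg}(T)\le Cdq_0LD(\bar r+1)+C\sum_{r\le\bar r}n_r(\epsilon_r+B_r).$$
The first bound in (a) and the bound in (b) follow from
$$n_r\epsilon_r=d\nu\sqrt{n_r},\qquad\sum_{r\le\bar r}\sqrt{n_r}\le C\sqrt T,\qquad\bar r+1\le2+\log_2\frac T{dq_0}.$$
For the second bound in (a), use $\Lambda\le LD$ and the inequality $d^2\ln(2+T/d^2)\le Cd\sqrt T$, valid for $T\ge d^2$. ∎

**Remark 3.** Take $\nu=\nu_{\rm tr}>0$ in (a). Whenever $LD\le e^d\nu_{\rm tr}$, the leading term is at most $C\,dL_Z\sqrt{T\operatorname{tr}\Sigma}$. It then involves neither $A$, nor the number of constraints, nor the shape of $\mathcal K$. The choice $k=1$ and $\ell(\theta;Z)=Z$ gives linear bandits. There, the theorem extends the leading order obtained in [26] from ellipsoids to all compact convex sets and to finite-variance noise, with a larger additive term.

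**Remark 4.** Take $\Sigma=I$, $\nu=\nu_{\rm op}$, and $L_Z$, $L$, $D$ of order one. The leading term in (b) is then $O(d\sqrt T)$ for every $k$, compared with $\widetilde O(\max\{d,\sqrt{dk}\}\sqrt T)$ in [13]. For nonsmooth losses with isotropic noise and large $k$, the nonconvex method of [13] still has a better dependence on the dimensions than (a).

**Remark 5.** Algorithm 2 has $O(\log T)$ epochs. Each epoch minimizes the model once and makes $O(d^2\log(2d))$ calls to (2). Each call solves logarithmically many convex programs. We treat these programs as solved exactly, as is usual for projections.

## 5 Lower Bounds

The next theorem shows that both rates are optimal. Its instances have an inactive constraint, so permitting violations would not help. The arguments are standard, and the second follows Shamir [20].

> **Theorem 3.** *In each part below, the instance satisfies Assumptions 1–4 and has a strongly convex risk.*
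>
> *(a) There is a fixed one-dimensional loss such that every algorithm with probes and $n$ preliminary samples has, for some $\mathcal D_0$ supported on $\{0,1\}$,*
> $${\rm Reg}(T)\ge\frac1{72}\ln\frac{n+2T+4}{n+4}.$$
> *This is $\Omega(\log T)$ for the budget $n=\sqrt T$ of [23].*
>
> *(b) Let $T\ge d^2$ and $L_Z,\sigma>0$. For every algorithm without probes, there is an instance with a smooth loss, $k=1$, $\Sigma=\sigma^2$ and $LD\le3L_Z\sigma$, on which*
> $${\rm Reg}(T)\ge\frac1{32}\,dL_Z\sigma\sqrt T .$$

The proof is in Appendix E. Part (b) matches Theorem 2(a) up to a universal constant for all $d$ and all $T\ge d^2$.

## 6 Conclusions

We have determined the optimal order of regret for constrained performative prediction in location families under two ways of counting deployments. With free probes and a strongly convex risk, it is $\log T$. When every deployment counts, it is $d\sqrt T$ for $T\ge d^2$, and this rate requires neither strong convexity nor smoothness. Both rates are compatible with zero violation. We leave open the optimal dependence on the data dimension for nonsmooth losses when only $\|\Sigma\|$ is bounded.

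## Appendix A. Proof of Lemma 1

If $\alpha_t=0$, then $G(\theta_t)\le\tau_t$ by definition. Otherwise $\alpha_t\in(0,1]$, and convexity gives
$$G(\theta_t)\le G(\bar\theta_t)-\alpha_t\big(G(\bar\theta_t)+s\big)=\tau_t .$$

Write $d_t=\|\bar\theta_t-\theta_{\rm PO}\|$ and $G_t=[G(\bar\theta_t)]^+$. Since $\theta_{\rm PO}$ is feasible, $\lambda_t\langle\nabla G(\bar\theta_t),\bar\theta_t-\theta_{\rm PO}\rangle\ge\lambda_tG_t$. The projection is nonexpansive, so
$$d_{t+1}^2\le d_t^2-2\eta_t\langle h_t,\bar\theta_t-\theta_{\rm PO}\rangle-2\eta_t\lambda_tG_t+2\eta_t^2\|h_t\|^2+2\eta_t^2\lambda_t^2L_g^2 .$$
Substituting $\lambda_t$ and $\eta_t$ gives
$$\langle h_t,\bar\theta_t-\theta_{\rm PO}\rangle\le\frac{\gamma t}4(d_t^2-d_{t+1}^2)+\frac{2\|h_t\|^2}{\gamma t}-\frac{\gamma tG_t^2}{8L_g^2}.\tag{a1}$$

Next, $\|\theta_t-\bar\theta_t\|\le\alpha_tD$, and hence $\|\theta_t-\theta_{\rm PO}\|^2\ge d_t^2-2\alpha_tD^2$. Strong convexity and $\|p_t\|\le L$ imply
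$$\Delta(\theta_t)\le\langle p_t,\theta_t-\theta_{\rm PO}\rangle-\frac\gamma2\|\theta_t-\theta_{\rm PO}\|^2\le\langle p_t,\bar\theta_t-\theta_{\rm PO}\rangle-\frac\gamma2d_t^2+\Gamma\alpha_t.\tag{a2}$$
Take expectations in (a1) and (a2), and use $\|\xi_t\|d_t\le\gamma d_t^2/4+\|\xi_t\|^2/\gamma$. This gives
$$\mathbb E\Delta(\theta_t)\le\mathbb E\Big[\frac{\gamma(t-1)}4d_t^2-\frac{\gamma t}4d_{t+1}^2+\frac{2\|h_t\|^2}{\gamma t}+\frac{\|\xi_t\|^2}\gamma+J_t\Big],\qquad J_t:=\Gamma\alpha_t-\frac{\gamma tG_t^2}{8L_g^2}.$$

It remains to check that $J_t\le\kappa/(\gamma t)$.

- In (i), $\alpha_t\le G_t/s$. Maximizing the resulting quadratic in $G_t$ gives the claim.
- In (ii), either $\alpha_t=0$, or $G_t>\tau_t$ and the subtracted term exceeds $\Gamma$. In both cases $J_t\le0$.
- In (iii), $\alpha_t=G_t=0$.

Summing over $t$ finishes the proof, because the distance terms telescope to a nonpositive number. ∎

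## Appendix B. Proof of Lemma 2

**Fact B1.** *If $F$ is a seminorm and $X$ is a centered Gaussian vector, then $\mathbb EF(X)^2\le3(\mathbb EF(X))^2$ and $\mathbb EF(X)^4\le C(\mathbb EF(X))^4$.*

To see this, write $F(X)=\sup_{u\in\mathcal U}|u^\top z|$ with $z$ standard Gaussian. Its Lipschitz constant in $z$ is $\sup_{\mathcal U}\|u\|\le\sqrt{\pi/2}\,\mathbb EF(X)$. The Gaussian Poincaré and concentration inequalities give the two bounds.

**Termination.** The set $\mathcal X_r$ spans $\mathbb R^d$, so the initial points satisfy $\chi_i:=|w_i^\top x_i|\ge H(w_i)/2>0$. The matrix $(w_i^\top x_j)_{i,j\le d}$ is triangular. If $P$ has rows $w_i^\top$, then initially
$$\det(PVP^\top)=2^d\prod_i\chi_i^2>0.$$
For any list of $2d$ points of $\mathcal X_r$, Hadamard's inequality gives
$$\det(PVP^\top)\le\prod_i2dH(w_i)^2\le(8d)^d\prod_i\chi_i^2 .$$
So $\det V$ can grow by a factor of at most $(4d)^d$.

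Adding a point with $x^\top V^{-1}x>3$ multiplies $\det V$ by more than $4$. The $2d+1$ values $x_j^\top V^{-1}x_j$ of the enlarged list sum to $d$, so the smallest is below $1/2$. Deleting that point multiplies the determinant by more than $1/2$. Each exchange thus at least doubles $\det V$, and there are at most $d\log_2(4d)$ exchanges.

**Coefficients.** If the answer in direction $w$ passes the test, then (2) and the Cauchy–Schwarz inequality give
$$H(w)\le\sqrt{12\,w^\top Vw}.\tag{b1}$$
At termination, this holds for $w=V^{-1}x_j$. For that direction, $w^\top Vw=x_j^\top V^{-1}x_j\le1$, which proves the first property.

For a standard Gaussian $z\in\mathbb R^{2d}$, the vector $V^{-1}\sum_jz_jx_j$ has law $\mathcal N(0,V^{-1})$. Hence the output always satisfies
$$\mathsf w=\mathbb E_z\sup_{x\in\mathcal X_r}\Big|\sum_jz_j\,x_j^\top V^{-1}x\Big|\le2\sqrt{12}\,d\le7d.\tag{b2}$$

**Width.** Suppose a sweep starts from a list with $\mathsf w>34\sqrt d$, and let $w\sim\mathcal N(0,V^{-1})$. By Fact B1 and the Paley–Zygmund inequality, $H(w)>\mathsf w/2>17\sqrt d$ with probability at least $1/12$. By Markov's inequality, $w^\top Vw>24d$ with probability at most $1/24$. Since $12\cdot24<17^2$, inequality (b1) fails with probability at least $1/24$.

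The procedure therefore stops in this sweep with probability at most $(23/24)^{96\ln(2d)}\le(2d)^{-4}$. There are at most $1+d\log_2(4d)\le16d^2$ sweeps. So the output has $\mathsf w>34\sqrt d$ with probability at most $d^{-2}$. Together with (b2), this gives $\mathbb E\,\mathsf w^4\le(34^4+7^4)d^2$. ∎

## Appendix C. Proof of Lemma 3

**Fact C1 (Sudakov–Fernique; see [21]).** *If two centered separable Gaussian processes satisfy $\mathbb E(X_a-X_b)^2\le\mathbb E(X'_a-X'_b)^2$ for all indices $a,b$, then $\mathbb E\sup X\le\mathbb E\sup X'$.*

**Step 1: one measurement.** The five differences equal $A(y-c)+\varepsilon_i$. The $\varepsilon_i$ are independent and symmetric, with covariance $2\Sigma$. The selected index depends only on pairwise distances, so it is unchanged by a common shift or by negating all the $\varepsilon_i$. The error $e$ of the measurement is therefore symmetric, and its law does not depend on $y$ or $c$. Since $e$ is one of the five $\varepsilon_i$,
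$$\mathbb E(v^\top e)^2\le10\,v^\top\Sigma v.\tag{c1}$$

Let $M$ be the median of the five norms $\|\varepsilon_i\|$. Three of the points have norm at most $M$, so they lie within $2M$ of one another. By the selection rule, three points, counting $e$ itself, lie within $2M$ of $e$. Two triples among five indices intersect, so $\|e\|\le3M$.

Three of the norms are at least $M$, so $M^6\le\sum_{a<b<c}\|\varepsilon_a\|^2\|\varepsilon_b\|^2\|\varepsilon_c\|^2$. Thus $\mathbb EM^6\le10(2\operatorname{tr}\Sigma)^3$, and
$$\mathbb E\|e\|^4\le C(\operatorname{tr}\Sigma)^2.\tag{c2}$$

**Step 2: Gaussian comparison.** Condition on the spanner. Put $a_j(x)=x_j^\top V^{-1}x$, and let $e_{ji}$ be the independent measurement errors. Since $\sum_jAx_jx_j^\top V^{-1}=A$,
$$(\widehat A-A)x=\sum_{j=1}^{2d}a_j(x)\,\frac1{q_j\sqrt{\omega_r(y_j)}}\sum_{i=1}^{q_j}e_{ji}.$$
By symmetry, multiplying the $e_{ji}$ by independent random signs does not change their joint law. By Jensen's inequality, replacing the signs by $\sqrt{\pi/2}$ times standard Gaussians can only increase $\mathbb EW^p$ for $p\ge1$. It therefore suffices to bound
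$$\widetilde W=\sup_{x\in\mathcal X_r,\ \|u\|\le1}X_{x,u},\qquad X_{x,u}=\sum_ja_j(x)\,u^\top\zeta_j .$$
Here, given the errors, the $\zeta_j\sim\mathcal N(0,\Psi_j)$ are independent, with
$$\Psi_j=\frac1{q_j^2\,\omega_r(y_j)}\sum_ie_{ji}e_{ji}^\top .$$
Let $S_j=q_j^{-1}\sum_i\|e_{ji}\|^2$ and $\tau^2=\max_jS_j/N_r$. Since $q_j\omega_r(y_j)\ge N_r$, we have $\operatorname{tr}\Psi_j\le\tau^2$ for all $j$.

We now adapt the proof of Chevet's inequality to unequal covariances. Write
$$a_j(x)u-a_j(x')u'=\big(a_j(x)-a_j(x')\big)u+a_j(x')(u-u').$$
Lemma 2 gives $a_j(x')^2\le12$, so
$$\mathbb E_\zeta(X_{x,u}-X_{x',u'})^2\le2\tau^2\|a(x)-a(x')\|^2+24\,(u-u')^\top\Big(\sum_j\Psi_j\Big)(u-u').$$
The right side is the mean squared increment of the process $\sqrt2\,\tau z^\top a(x)+\sqrt{24}\,u^\top\zeta'$, where $z\sim\mathcal N(0,I_{2d})$ and $\zeta'\sim\mathcal N(0,\sum_j\Psi_j)$ are independent. Fact C1 and the identity in (b2) give
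$$\mathbb E_\zeta\widetilde W\le\tau\big(\sqrt2\,\mathsf w+\sqrt{48d}\big).$$
By Fact B1, for $p\in\{2,4\}$ and still conditionally on the spanner,
$$\mathbb EW^p\le C\,(\mathsf w+\sqrt d)^p\,N_r^{-p/2}\;\mathbb E\max_jS_j^{p/2}.\tag{c3}$$

**Step 3: the maximum.** Each $S_j$ is an average of at least $q_0\ge d$ independent terms. By (c2),
$$\mathbb E\max_jS_j^2\le2(\mathbb E\|e\|^2)^2+2\sum_{j=1}^{2d}\operatorname{Var}S_j\le C(\operatorname{tr}\Sigma)^2 .$$
Insert this into (c3) with $p=4$, and average over the spanner using Lemma 2. This proves the bound on $W$.

For $W_v$, apply Step 2 to the scalar errors $v^\top e_{ji}$. By (c1) and (c2), the corresponding averages $S_j^v$ satisfy
$$\mathbb E\max_jS_j^v\le10\,v^\top\Sigma v+\Big(\sum_j\operatorname{Var}S_j^v\Big)^{1/2}\le C\|v\|^2\Big(\|\Sigma\|+\sqrt{d/q_0}\,\operatorname{tr}\Sigma\Big).$$
Inequality (c3) with $p=2$ and Lemma 2 complete the proof. ∎

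## Appendix D. Proof of Lemma 4

We condition on the earlier epochs and drop the index $r$ from $n$, $N$, $\epsilon$, $\omega$ and $c$.

**Step 1: cost of the epoch.** We have $N/\omega(y_j)\le N/\epsilon=n/d$, and $n/d$ is an integer no smaller than $q_0$. Hence
$$q_j\le n/d\qquad\text{and}\qquad q_j\le q_0+N/\omega(y_j).$$
By (3), $\Delta(c)\le\delta_r$ and $\Delta(y_j)\le\min\{LD,\,2\omega(y_j)+\delta_r\}$. Therefore
$$q_j\Delta(y_j)\le q_0LD+2N+n\delta_r/d .$$
Each of the $2d$ points $y_j$ is deployed $5q_j$ times, and $c$ is deployed at most $11n$ times. Since $dN=n\epsilon$, the cost bound follows.

**Step 2: sampling error.** Write $Y_i=Z_{0,i}+Ac$, and define
$$f(\theta)=\frac1n\sum_i\ell(\theta;Z_{0,i}+A\theta),\qquad b=f(c)-{\rm PR}(c),\qquad U=\sup_{\mathcal K}|f-{\rm PR}-b| .$$

**Fact D1 (Symmetrization and Dudley's bound; see [21]).** *Let $P_n$ be the empirical measure of $n$ independent draws from $P$. Suppose a separable class of integrable functions contains $\psi_0$, and has diameter at most $\varrho$ and covering numbers $\mathsf N(t)$ in $L^2(P_n)$. Then*
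$$\mathbb E\sup_\psi|(P_n-P)(\psi-\psi_0)|\le \frac C{\sqrt n}\,\mathbb E\int_0^\varrho\sqrt{\ln\mathsf N(t)}\,dt .$$

Apply this to $\psi_\theta(z)=\ell(\theta;z+A\theta)-\ell(\theta;\mathbb EZ_0+A\theta)$, for which $(P_n-P)\psi_\theta=f(\theta)-{\rm PR}(\theta)$. The map $\theta\mapsto\psi_\theta(z)$ is $2L$-Lipschitz, so $\mathsf N(t)\le(1+4LD/t)^d$. Also $|\psi_\theta(z)|\le L_Z\|z-\mathbb EZ_0\|$. We may thus take
$$\varrho=2\min\Big\{LD,\ L_Z\Big(\frac1n\sum_i\|Z_{0,i}-\mathbb EZ_0\|^2\Big)^{1/2}\Big\},$$
and then $\mathbb E\varrho\le2\varsigma$. The integral below is increasing and concave in its upper limit, so Jensen's inequality gives
$$\mathbb EU\le C\sqrt{\frac dn}\int_0^{2\varsigma}\sqrt{\ln(1+4LD/t)}\,dt\le C\Lambda\sqrt{\frac dn}.\tag{d1}$$

**Step 3: model error.** We show that some random variable $R\ge0$ with $\mathbb ER\le CB_r$ satisfies
$$|\widehat{\rm PR}_{r+1}-{\rm PR}-b|\le\frac{\omega+\Delta}{24}+R\quad\text{on }\mathcal K.\tag{d2}$$

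By the definition of $W$, we have $\|(\widehat A-A)(\theta-c)\|\le W\sqrt{\omega(\theta)}$ on $\mathcal K$. Hence
$$|\widehat{\rm PR}_{r+1}-f|\le L_ZW\sqrt\omega\le\frac\omega{24}+6L_Z^2W^2.\tag{d3}$$
So (d2) holds with $R=U+6L_Z^2W^2$. Lemma 3, (d1) and $N=\nu\sqrt n$ give $\mathbb ER\le CB_r$ for the first choice of $B_r$.

In the smooth case, set
$$F(\theta,z)=\frac1n\sum_i\ell(\theta;Z_{0,i}+A\theta+z).$$
Let $\theta'$ minimize $f=F(\cdot,0)$ over $\mathcal K$, and let $v=\nabla_zF(\theta',0)$. Then $\|v\|\le L_Z$. The vector $v$ depends only on the samples $Z_{0,i}$, so it is independent of the spanner and of the measurements.

Joint convexity and the optimality of $\theta'$ imply
$$Q_\theta(z):=F(\theta,z)-f(\theta')-v^\top z\ge0\qquad\text{for all }\theta\in\mathcal K,\ z\in\mathbb R^k .$$
A nonnegative $\beta$-smooth function on $\mathbb R^k$ satisfies $\|\nabla Q\|^2\le2\beta Q$, as one gradient step shows. Moreover, $Q_\theta(0)=f(\theta)-f(\theta')\le\Delta(\theta)+2U$.

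For $z=(\widehat A-A)(\theta-c)$, we have $\widehat{\rm PR}_{r+1}(\theta)-f(\theta)=v^\top z+Q_\theta(z)-Q_\theta(0)$. It follows that
$$\begin{aligned}|\widehat{\rm PR}_{r+1}-f|&\le W_v\sqrt\omega+W\sqrt{2\beta(\Delta+2U)\,\omega}+\frac\beta2W^2\omega\\&\le\frac\omega{48}+12W_v^2+\frac{\Delta+2U}{24}+\frac{25}2\beta W^2\omega .\end{aligned}$$
If $\beta W^2\le1/600$, the last term is at most $\omega/48$. Otherwise we use (d3), in which $6L_Z^2W^2\le3600\beta L_Z^2W^4$. In both cases, (d2) holds with
$$R=2U+12W_v^2+3600\beta L_Z^2W^4 .$$
Apply Lemma 3 conditionally on $v$. Since $q_0=dk^2$, $\operatorname{tr}\Sigma\le k\|\Sigma\|$ and $\nu\ge\nu_{\rm op}$,
$$\mathbb EW_v^2\le\frac{Cd\nu}{\sqrt n},\qquad\beta L_Z^2\,\mathbb EW^4\le\frac{C\beta d^2k^2\|\Sigma\|}n .$$
With (d1), this gives $\mathbb ER\le CB_r$ for the second choice of $B_r$.

**Step 4: recursion.** By (3), $\omega\le\epsilon+2\Delta+\delta_r$. The right side of (d2) is thus at most $\Delta/8+u$, where $u=(\epsilon+\delta_r)/24+R$.

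On $\mathcal K$, the function $\widehat{\rm PR}_{r+1}-b-{\rm PR}(\theta_{\rm PO})$ therefore lies between $\frac78\Delta-u$ and $\frac98\Delta+u$. Its minimum lies in $[-u,u]$, so
$$\tfrac78\Delta-2u\le\widehat\Delta_{r+1}\le\tfrac98\Delta+2u .$$
This gives $\delta_{r+1}\le3u=(\epsilon+\delta_r)/8+3R$. Taking expectations proves the lemma. ∎

## Appendix E. Proof of Theorem 3

In both parts, the only constraint is $g_1\equiv-1$.

**(a)** Take $\Theta=[0,1]$, $A=0$ and $\mathcal D_0={\rm Bernoulli}(\mu)$. Let $\ell(\theta;z)=\theta^2+\frac12(z-\theta)^2$ on $[0,1]^2$, extended as in Remark 1. Then $\Delta(\theta)=\frac16(3\theta-\mu)^2$.

Draw $\mu$ uniformly from $[0,1]$. After $q$ samples, the number $S$ of ones is uniform on $\{0,\dots,q\}$, and the posterior is ${\rm Beta}(S+1,q-S+1)$. The mean posterior variance is
$$\frac{\mathbb E[(S+1)(q-S+1)]}{(q+2)^2(q+3)}=\frac1{6(q+2)} .$$
The decision $\theta_t$ is based on at most $n+2t$ samples. The regret averaged over $\mu$ is therefore at least
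$$\sum_{t=1}^T\frac1{36(n+2t+2)}\ge\frac1{72}\ln\frac{n+2T+4}{n+4}.$$

**(b)** Let $\Theta$ be the unit ball and $\nu=L_Z\sigma$. Take $\ell(\theta;z)=\frac\nu2\|\theta\|^2+L_Zz$ for $\theta\in\Theta$, and replace the first term by $\nu(\|\theta\|-\frac12)$ outside $\Theta$.

Let $\mu>0$ satisfy $\mu^2=1/(4\sqrt T)$. For $a\in\{\pm\mu\}^d$, let $\mathcal D(\theta)=\mathcal N(-\sigma a^\top\theta,\sigma^2)$. Since $T\ge d^2$, we have $\|a\|\le1/2$. Hence $LD\le3\nu$ and $\Delta(\theta)=\frac\nu2\|\theta-a\|^2$.

Put $R_i(a)=\mathbb E_a\sum_t(\theta_{t,i}-a_i)^2$, and let $a'$ be $a$ with coordinate $i$ flipped. We claim that
$$R_i(a)+R_i(a')\ge T\mu^2/2 .$$
This is clear if $R_i(a)>T\mu^2$. Otherwise, the chain rule for relative entropy gives
$${\rm KL}(\mathbb P_a\,\|\,\mathbb P_{a'})=2\mu^2\,\mathbb E_a\sum_t\theta_{t,i}^2\le4\mu^2\big(R_i(a)+T\mu^2\big)\le8T\mu^4=\tfrac12 .$$
By Pinsker's inequality, the total variation distance is at most $1/2$. Thus
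$$R_i(a)+R_i(a')\ge\mu^2\sum_t\big[\mathbb P_a(\theta_{t,i}a_i\le0)+\mathbb P_{a'}(\theta_{t,i}a_i>0)\big]\ge\frac{T\mu^2}2,$$
as claimed.

Averaging over $a$ and summing over $i$, the mean regret is at least
$$\frac\nu2\cdot d\cdot\frac{T\mu^2}4=\frac{d\nu\sqrt T}{32}.$$
Some $a$ attains at least this value. ∎
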